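# Minimum-overlap channel representations with constant norms in any dimension

Claude

*Autonomous unpublished manuscript*

Channel representations encode a measurement by the values of shifted copies of one kernel. If the norms of the resulting vector depend on the measurement, the representation favors some positions over others. For scalar measurements, constant $l_1$- and $l_2$-norms are known to require three simultaneously active channels, and the tensor product of that solution uses $3^d$ channels in $d$ dimensions. We determine how many channels are needed, among all continuous, non-negative, compactly supported kernels. For the $l_1$- and $l_2$-norms the minimum is exactly $2d+1$, and it is attained by a closed-form encoding from which a single measurement is recovered exactly. For any $m$ norms with finite exponents, $md+1$ channels suffice. This number is the minimum if $d=1$, if $m\le2$, or if the exponents grow sufficiently fast, and it is always within a factor of two of the minimum. These bounds follow from a finite-dimensional criterion that characterizes all attainable overlaps and norm values. For $d=1$, we also classify the even, non-increasing kernels of minimum overlap. Up to scale, exactly one of them encodes at constant speed. For the exponents $1,\dots,m$ with $m\ge2$, it is the $\cos^2$ kernel of width $m+1$.

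**Keywords:** channel representations, population codes, minimum overlap, constant norms, partitions of unity, decoding

## 1. Introduction

This paper concerns the number of channels that must be active at the same time in a representation with constant norms. Channel representations (Granlund, 2000), like population codes (Pouget et al., 2000), describe a measurement by the responses of overlapping tuning curves. The largest number of non-zero responses, the *overlap*, determines the cost of encoding and storage. A constant $l_1$-norm gives all measurements the same mass, and a constant $l_2$-norm gives them the same weight in methods based on scalar products.

Both norms are constant for $\cos^2$ kernels of integer width at least three (Forssén, 2004). Felsberg et al. (2015, Theorems 2.1 and 2.2) state the converse on the real line: the overlap cannot be smaller than three, the squared $l_2$-norm is then $1/2$, and the $\cos^2$ kernel is the only solution. These two theorems are the closest earlier work and the starting point here.

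The same constraints appear in the immersed boundary method as the zeroth-moment and sum-of-squares conditions (Roma et al., 1999; Peskin, 2002; Bao et al., 2016). In both fields, the standard kernels in several dimensions are tensor products, so the overlap grows exponentially with the dimension. P-channels (Felsberg and Granlund, 2006) avoid this growth by storing histogram bins and offsets, but they give up continuity and non-negativity.

We show that the exponential growth can be avoided while keeping continuity, non-negativity, shift invariance, and the constant norms. The contributions are the following.

- For $m$ constant norms in $d$ dimensions, the minimum overlap is at most $md+1$, and no smaller bound holds for all exponents. For two norms, the minimum is $2d+1$ (Section 2.1).
- On the line, the minimum is $m+1$ for all exponents, and the even, non-increasing minimizers are classified (Section 2.1).
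- A necessary and sufficient criterion identifies the norm values that are attainable with a given overlap (Section 2.2).
- For the $l_1$- and $l_2$-norms, we give an explicit encoding of minimum overlap with an exact decoder for single measurements. A variant of overlap at most $3d+2$ has an unbiased linear decoder (Section 2.3).

The proofs use the Lebesgue covering theorem, a central point theorem of Karasev (2012), and the geometry of level sets of power sums. The latter goes back to Ursell (1959), Arnold (1986), Givental (1987), and Kostov (1989); see also Acevedo et al. (2023). Covers by diagonally shifted cubes are taken from Kolmogorov (1957) and Albus (1975). All proofs are in the Supplementary Material below.

## 2. Materials and Methods

### 2.1. Encoding with Minimum Overlap

A *kernel* is a continuous, compactly supported function $b:\mathbb R^d\to[0,\infty)$ that is not identically zero. A measurement $x$ is encoded by the *channel vector* $\mathbf b(x)=(b(x-j))_{j\in\mathbb Z^d}$. The *overlap* is the maximum over $x$ of the number of non-zero components.

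Fix a set $P$ of real exponents $0<p_1<\dots<p_m$. The kernel is *$P$-invariant with level* $a\in(0,\infty)^m$ if

$$\sum_{j\in\mathbb Z^d}b(x-j)^{p_k}=a_k\qquad\text{for all }x\in\mathbb R^d,\ k=1,\dots,m.\tag{1}$$

We speak of norms also when $p_k<1$. Let $N(d,P)$ be the smallest overlap of a $P$-invariant kernel on $\mathbb R^d$. The case considered by Felsberg et al. (2015) is $N(1,\{1,2\})=3$.

**Theorem 2.1.** *(Minimum overlap)* For all $d,m\ge1$ and every set $P$ of $m$ exponents,

$$\Big(\Big\lfloor\frac m2\Big\rfloor+1\Big)d+\Big\lceil\frac m2\Big\rceil\ \le\ N(d,P)\ \le\ md+1.\tag{2}$$

Moreover, $N(d,P)=md+1$ if $d=1$, if $m\le2$, or if $p_{k+1}/p_k\ge2md\ln(2md)$ for all $k<m$.

On the line, the minimizers can be described. Call a kernel on $\mathbb R$ *bell-shaped* if it is even and non-increasing on $[0,\infty)$. Say that it has *constant speed* if the Euclidean length of the curve $x\mapsto\mathbf b(x)$ over an interval is proportional to the length of the interval. A *warp* is a continuous, odd, non-decreasing function $\psi:\mathbb R\to\mathbb R$ with $\psi(x+1)=\psi(x)+1$.

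**Theorem 2.2.** *(Uniqueness on the line)* For every set $P$ of $m$ exponents, there is exactly one bell-shaped $P$-invariant kernel $B$ on $\mathbb R$ with overlap $m+1$, constant speed, and $B(0)=1$. It is strictly decreasing on $[0,(m+1)/2]$ and zero beyond. Furthermore:

1. Every $P$-invariant kernel of overlap $m+1$, of any shape, has the level of $\alpha B$ for some $\alpha>0$.
2. The bell-shaped $P$-invariant kernels of overlap $m+1$ are exactly the functions $\alpha B\circ\psi$, with $\alpha>0$ and $\psi$ a warp.
3. If $P=\{1,\dots,m\}$ and $m\ge2$, then $B(x)=\cos^2(\pi x/(m+1))$ for $|x|\le(m+1)/2$.

### 2.2. Constraints on Sorted Channel Coefficients

Sort a channel vector with at most $N$ non-zero components into its *profile* $c_1\ge\dots\ge c_N\ge c_{N+1}=0$. The *gaps* $g_i=c_i-c_{i+1}$ form a vector $g\in[0,\infty)^N$, which determines the profile. For $I\subseteq\{1,\dots,N\}$, put

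$$F(g)=\Big(\sum_{i=1}^Nc_i^{p_k}\Big)_{k=1}^m,\qquad K_I(a)=\{g\in[0,\infty)^N:\ F(g)=a,\ g_i=0\text{ for }i\in I\}.\tag{3}$$

A vanishing gap allows two channels to exchange their ranks, or one channel to be switched off. The next theorem says that $d$ dimensions require any $d$ of these events to be possible at once, and require nothing else.

**Theorem 2.3.** *(Criterion for attainable levels)* A $P$-invariant kernel on $\mathbb R^d$ with level $a$ and overlap at most $N$ exists if and only if

$$K_I(a)\ne\emptyset\qquad\text{for every }I\subseteq\{1,\dots,N\}\text{ with }|I|\le d.\tag{4}$$

For two norms, this condition can be solved explicitly.

**Theorem 2.4.** *(Two norms)* Let $P=\{p,q\}$ with $p<q$, and put $\nu=(a_1^q/a_2^p)^{1/(q-p)}$. A $P$-invariant kernel on $\mathbb R^d$ with level $a$ and overlap at most $N$ exists if and only if

$$d+1\le\nu\le N-d.\tag{5}$$

In particular, with $\|\mathbf b(x)\|_1=1$, the attainable constant values of $\|\mathbf b(x)\|_2^2$ are exactly the numbers between $1/(N-d)$ and $1/(d+1)$, where $N\ge2d+1$. Minimum overlap forces the value $1/(d+1)$.

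### 2.3. Explicit Encoding and Decoding

Let $n=d+1$, let $e_1$ be the first unit vector, and let $\mathbf 1=(1,\dots,1)$. For $z\in\mathbb R^d$ and $j\in\mathbb Z^d$, define

$$T(z)_j=\text{length of }\{\tau\in[0,1):\lfloor z+\tau\mathbf 1\rfloor=j\},$$

with rounding taken componentwise. These are the barycentric weights of $z$ in the triangulation of Freudenthal (1942). Define also the staircase $\omega(t)=k+\min(t-nk,1)$ for $nk\le t\le n(k+1)$, $k\in\mathbb Z$. For a measurement $x$, compute

$$z_q=\big(\omega(nx_i-q)\big)_{i=1}^d-3q\,e_1\quad(q=0,\dots,d),\qquad\mathbf s=\frac1n\sum_{q=0}^dT(z_q).\tag{6}$$

Given a second vector $\mathbf t$, specified below, put $\mathbf v=\mathbf t-\mathbf s$ and

$$\mathbf c(x)=\mathbf s+\tau\mathbf v,\qquad\tau=\frac{-\langle\mathbf s,\mathbf v\rangle+\sqrt{\langle\mathbf s,\mathbf v\rangle^2+\|\mathbf v\|_2^2\,(1/n-\|\mathbf s\|_2^2)}}{\|\mathbf v\|_2^2}.\tag{7}$$

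To decode, sort the active channels by the first coordinate of their index, and cut the list wherever this coordinate jumps by at least two. Call the resulting parts *clusters*. The centroid of a cluster is the mean of its indices, weighted by the channel coefficients.

**Theorem 2.5.** *(Closed-form encoding and decoding)* For both of the following choices of $\mathbf t$, the vector $\mathbf c(x)$ is the channel vector of a kernel, with $\|\mathbf c(x)\|_1=1$ and $\|\mathbf c(x)\|_2^2=1/(d+1)$ for all $x$.

1. For $\mathbf t=T(z_0)$, the overlap is $2d+1$, and there are either $d+1$ clusters or one. In the first case, $x$ is the average of the cluster centroids plus $\frac{3d}2e_1$. In the second, with centroid $z$, we have $x=\lfloor z\rfloor+(z-\lfloor z\rfloor)/n$.
2. For $\mathbf t=T(x-\frac{3d}2e_1)$, the overlap is at most $3d+2$, and $x=\frac{3d}2e_1+\sum_jj\,\mathbf c(x)_j$.

The second decoder is affine in the coefficients. Applied to a weighted average of channel vectors, it therefore returns the same weighted average of the measurements, whatever their distribution.

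## 3. Results

### 3.1. Kernels on the Line

The two norm constraints alone do not single out the $\cos^2$ kernel. The three-point kernel of Roma et al. (1999) is given, for $|x|\le1/2$, by

$$b(x)=\frac{1+\sqrt{1-3x^2}}3,\qquad b(x\mp1)=\frac{2\pm3x-\sqrt{1-3x^2}}6.$$

It is bell-shaped, and its three coefficients have sum $1$ and sum of squares $1/2$. It differs from $\frac23\cos^2(\pi x/3)$ at $x=1/4$.

Thus the uniqueness statement in the main text of Felsberg et al. (2015) needs a further condition. Theorem 2.2 shows that warps account for all the freedom among bell-shaped kernels, and that constant speed removes it. Constant speed is an infinitesimal form of the isometry property that motivates their $l_2$ constraint.

### 3.2. Kernels in Several Dimensions

For constant $l_1$- and $l_2$-norms, the overlaps compare as follows.

| Dimension $d$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
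| Tensor product, $3^d$ | 9 | 27 | 243 | 59049 |
| Bound with linear decoding, $3d+2$ | 8 | 11 | 17 | 32 |
| Minimum, $2d+1$ | 5 | 7 | 11 | 21 |

As an example of the minimal encoding, let $x=(1/6,1/2)$. Then $z_0=(1/2,1)$, $z_1=(-3,1/2)$, $z_2=(-6,0)$, and $\tau=(1+\sqrt{15})/7$. The five active coefficients are

- $(1+2\tau)/6$ at $(0,1)$ and $(1,1)$,
- $(1-\tau)/6$ at $(-3,0)$ and $(-3,1)$,
- $(1-\tau)/3$ at $(-6,0)$.

Their sum is $1$ and their sum of squares is $1/3$. The three centroids average to $(-17/6,1/2)$, and adding $(3,0)$ recovers $x$.

## 4. Discussion

Constant norms can be obtained with an overlap that is linear in the dimension and in the number of norms. The number three for scalar measurements is the case $d=1$, $m=2$ of $md+1$, and the value $1/2$ is the case $d=1$ of $1/(d+1)$. Three limitations remain.

1. For $d\ge2$, $m\ge3$, and general exponents, the minimum is characterized by (4) and bounded by (2), but we have no closed formula for it.
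2. The kernels constructed for $d\ge2$ are not claimed to be smooth, radial, or unimodal. Such requirements might increase the minimum. The lower bounds hold regardless of shape.
3. The decoder at overlap $2d+1$ is exact for a single noise-free measurement. Unbiased decoding of mixtures is proved here only for the variant of overlap at most $3d+2$.

## Supplementary Material

We use the following published results.

- **Descartes' rule.** A non-zero linear combination of $r+1$ distinct real powers of $t$ has at most $r$ positive zeros, counted with multiplicity (Karlin and Studden, 1966). Hence, for $0\le r<m$, any $r$ distinct positive numbers are exactly the positive zeros, all simple, of some linear combination of $t^{p_1-1},\dots,t^{p_m-1}$.
- **Lebesgue's covering theorem.** If no member of a finite open cover of a $d$-cube meets two opposite faces, then some point lies in $d+1$ members (Hurewicz and Wallman, 1941).
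- **Invariance of domain.** A continuous injection from an open subset of $\mathbb R^k$ into $\mathbb R^k$ is a homeomorphism onto an open set (Hurewicz and Wallman, 1941).
- **Central point theorem.** For a continuous map from a simplex of dimension $(D+1)d$ to $\mathbb R^D$, the images of all faces of dimension $Dd$ have a common point (Karasev, 2012, Theorem 1.1).

We write $K_I=K_I(a)$ and $K=K_\emptyset$. These sets are compact and do not contain $0$. In particular, (4) implies $N>d$.

### S1. Level Sets of Power Sums

For consecutive integer exponents, contractibility of ordered level sets is due to Givental (1987) and Kostov (1989). We need real exponents and the faces $K_I$, so we give a direct proof.

**Lemma S1.** If $g\ne g'$ and $F(g)=F(g')$, then each of $c-c'$ and $g-g'$ has a subsequence of $m+1$ non-zero entries with alternating signs.

*Proof.* Split the non-zero entries of $c-c'$, in order, into $r+1$ maximal runs of equal sign, and suppose that $r<m$. Associate with such an index $i$ the interval between $c_i$ and $c_i'$.

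If $i<i'$ have opposite signs, the interval of $i$ lies above that of $i'$, except possibly for a common endpoint. Indeed, if $c_i>c_i'$ and $c_{i'}<c'_{i'}$, this is the inequality $c_i'\ge c'_{i'}$, and the other case is symmetric. Hence there are points $t_1>\dots>t_r>0$ that separate the intervals of successive runs.

By Descartes' rule, some $h(t)=\sum_k\beta_kt^{p_k-1}$ has the sign of each run in the interior of the intervals of that run. Then

$$0<\sum_i\int_{c_i'}^{c_i}h(t)\,dt=\sum_k\frac{\beta_k}{p_k}\big(F_k(g)-F_k(g')\big)=0,$$

a contradiction. So $c-c'$ alternates at some indices $i_0<\dots<i_m$.

Put $i_{m+1}=N+1$. The sum of $(g-g')_i$ over $i_r\le i<i_{r+1}$ equals $(c-c')_{i_r}-(c-c')_{i_{r+1}}$, which has the sign of $(c-c')_{i_r}$. Choosing one summand of that sign for each $r=0,\dots,m$ proves the claim for $g-g'$. ∎

**Lemma S2.** Let $i_0<\dots<i_m$, let $\sigma_0,\dots,\sigma_m$ be alternating signs, and suppose that $g_{i_r}>0$ whenever $\sigma_r=-1$. Then there are points $g'\in[0,\infty)^N$ arbitrarily close to $g$ such that $F(g')=F(g)$, the difference $g'-g$ is supported on these indices, and $\sigma_r(g'-g)_{i_r}>0$ for all $r$.

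*Proof.* Let $0<\delta<\min\{g_{i_r}:\sigma_r=-1\}$. Obtain $g^\varepsilon$ by adding $\varepsilon>0$ to the $m+1$ chosen coordinates of $g$, and keep all other coordinates fixed throughout. Consider the non-empty compact set

$$Z=\{h:\ F(h)=F(g^\varepsilon),\ \ \sigma_r(h-g^\varepsilon)_{i_r}\ge0\text{ for all }r,\ \ \|h-g^\varepsilon\|_1\le\delta\}.$$

All chosen coordinates of its points are positive. Let $h$ maximize $\sigma_0h_{i_0}$ on $Z$.

By Lemma S1, the map $h\mapsto(h_{i_0},F(h))$ is injective on the open orthant of the chosen coordinates. By invariance of domain, there are points $h'$ arbitrarily close to $h$ with $F(h')=F(h)$ and $\sigma_0h'_{i_0}>\sigma_0h_{i_0}$. By Lemma S1, $h'-g^\varepsilon$ has the signs $\sigma_0,\dots,\sigma_m$. Maximality therefore forces $\|h-g^\varepsilon\|_1=\delta$.

Let $\varepsilon\to0$ along a subsequence on which $h$ converges. The limit $g'$ satisfies $F(g')=F(g)$, $\|g'-g\|_1=\delta$, and the weak sign inequalities. These are strict by Lemma S1. ∎

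**Lemma S3.** Every non-empty $K_I$ is contractible.

*Proof.* For $J\subseteq\{1,\dots,N\}$, a *$J$-slice* is a non-empty subset of $K$ obtained by fixing all coordinates outside $J$. Call $g$ *$J$-terminal* if there are no $i_0<\dots<i_m$ in $J$ with $g_{i_r}>0$ for all odd $r$. This is a closed condition, and it passes to subsets of $J$.

A $J$-slice has at most one $J$-terminal point. Indeed, for two distinct points of the slice, Lemma S1 gives alternating indices in $J$. One of the points is the larger at all odd positions, so it is not terminal.

Next, every non-empty, relatively open and closed subset of a $J$-slice contains a $J$-terminal point. This is trivial for $J=\emptyset$. Otherwise, maximize $g_{\min J}$ on the subset. If the maximizer were not terminal, we could take $i_0=\min J$ in the defining sequence, and Lemma S2 with $\sigma_0=1$ would contradict maximality. Consequently, every slice is connected and has exactly one terminal point.

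Let $j_1<\dots<j_L$ be the indices outside $I$. Put $\pi_r(g)=(g_{j_1},\dots,g_{j_r})$ and $J_r=\{j_{r+1},\dots,j_L\}$. The fibers of $\pi_r$ on $K_I$ are $J_r$-slices. Let $\theta_r:\pi_r(K_I)\to K_I$ select their terminal points. It is continuous, because its graph is closed and $K_I$ is compact.

For $0\le r<L$ and $0\le t\le1$, the expression

$$\theta_{r+1}\Big(\pi_r(g),\ (1-t)\,g_{j_{r+1}}+t\,\big[\theta_r(\pi_r(g))\big]_{j_{r+1}}\Big)$$

is defined, since the slice through $g$ is connected. It is a homotopy from $\theta_{r+1}\pi_{r+1}$ to $\theta_r\pi_r$, since $J_r$-terminal points are $J_{r+1}$-terminal. Finally, $\theta_L\pi_L$ is the identity and $\theta_0\pi_0$ is constant. ∎

### S2. Proof of Theorem 2.3

**Necessity.** Suppose that a kernel exists and that $K_I=\emptyset$ for some $I$ with $|I|\le d$. For $S\subset\mathbb Z^d$ with $|S|\in I$, put

$$U_S=\Big\{x:\ \min_{j\in S}b(x-j)>\max_{j\notin S}b(x-j)\Big\}.$$

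These sets are open and locally finite, and each lies in a translate of the support of $b$. For fixed $|S|=i$ they are disjoint, and their union is the set where the $i$-th gap of $\mathbf b(x)$ is positive.

Since $K_I=\emptyset$, the sets $U_S$ cover $\mathbb R^d$, and no point lies in more than $d$ of them. On a sufficiently large cube, this contradicts Lebesgue's theorem.

**Sufficiency.** Assume (4). We construct a normalization that enforces the level $a$, and then an encoding to which it can be applied. The first step is a standard extension argument over the walls of a chamber, in the spirit of Davis (1983).

*Step 1: normalizing gaps.* Let $G$ be the set of $g\in[0,\infty)^N$ with at most $d$ zero entries. We construct a continuous map $\rho:G\to K$ such that

$$g_i=0\ \Longrightarrow\ \rho(g)_i=0.\tag{8}$$

Let $\Sigma$ be the simplicial complex whose vertices are the sets $I$ with $|I|\le d$, including $\emptyset$, and whose simplices are the chains $I_0\subset\dots\subset I_s$. There is a continuous map $f:\Sigma\to K$ that sends each such simplex into $K_{I_0}$. On vertices, use (4). Inductively, the boundary of a simplex is already mapped into $K_{I_0}$, and Lemma S3 allows the extension to its interior.

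For $g\in G$ and $|I|\le d$, put

$$w_I(g)=\max\Big(0,\ \min_{i\notin I}g_i-\max_{i\in I}g_i\Big),$$

where the empty maximum is $0$. The sets with positive weight form a chain, whose smallest member is the zero set of $g$. After division by their sum, these weights are the barycentric coordinates of a point of $\Sigma$ that depends continuously on $g$. Let $\rho(g)$ be its image under $f$. Then (8) holds.

*Step 2: normalizing vectors.* Let $u$ be a non-negative vector with at most $N$ non-zero entries and at least $N-d$ distinct positive values. The number of its positive gaps equals the number of its distinct positive values, so its gap vector $g$ lies in $G$.

Define $R(u)$ by replacing the sorted entries of $u$, in order, by the profile with gaps $\rho(g)$. By (8), equal entries stay equal and zero entries stay zero. Thus $R$ is well defined and commutes with permutations of the indices. On any finite index set it is continuous, because it is continuous on each of the finitely many closed sets with a fixed ordering. The power sums of $R(u)$ equal $a$.

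*Step 3: a generic encoding.* Consider the lattice $\Lambda=N\mathbb Z^d+\mathbb Z\mathbf 1$ and the open cubes $Q_\lambda=\lambda+(0,N)^d$ for $\lambda\in\Lambda$. They form $N$ families, indexed by $q=0,\dots,N-1$, with $\lambda\in q\mathbf 1+N\mathbb Z^d$. The cubes in family $q$ are disjoint, and they miss exactly the points with a coordinate in $q+N\mathbb Z$.

For a relatively open cell $C$ of the unit cubical grid, let $A(C)=\{\lambda:C\subset Q_\lambda\}$. If $C$ has dimension $e$, then each of its $d-e$ integer coordinates excludes one family, so

$$N-d+e\le|A(C)|\le N.$$

Also, $A(C')\subseteq A(C)$ for every face $C'$ of $C$.

We assign to the center of each cell $C$ a vector $u_C$ that is positive on $A(C)$ and zero elsewhere. Proceed by increasing dimension, choosing one cell in each $\Lambda$-orbit and translating the choice to the others. Choose $u_C$ outside all subspaces

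$$V+\operatorname{span}(u_{C_0},\dots,u_{C_{s-1}})\subset\mathbb R^{A(C)}.\tag{9}$$

Here $C_0,\dots,C_{s-1}$ is any chain of proper faces of $C$, possibly empty, so that $s\le e$. The space $V$ consists of the vectors that are constant on the blocks of a partition of $A(C)$ into at most $|A(C)|-e-1$ blocks. There are finitely many subspaces (9), and all are proper, so the choice is possible.

Interpolate affinely on the barycentric subdivision of the grid. This gives a continuous map $u$ with $u(x+\mu)_{\lambda+\mu}=u(x)_\lambda$ for $\mu\in\Lambda$. For $x\in C$, the vector $u(x)$ is a convex combination of $u_C$, with positive weight, and the vectors of a chain of proper faces. Its support is therefore $A(C)$. By the choice of $u_C$, it lies in none of the spaces $V$, so it has at least $|A(C)|-e\ge N-d$ distinct positive values.

Now put $b(x)=R(u(x))_0$. This function is continuous and non-negative, vanishes outside $Q_0$, and satisfies $b(x-\lambda)=R(u(x))_\lambda$. Its $\Lambda$-shifts have level $a$ and overlap at most $N$. A linear change of variables taking $\Lambda$ to $\mathbb Z^d$ completes the proof. ∎

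### S3. Proof of Theorem 2.1

**Upper bound.** Let $N=md+1$. If $m=1$, any $d$ indices leave one gap free, and this gap can be scaled to give any level.

If $m\ge2$, map the simplex $\{g\ge0:\sum_ig_i=1\}$, of dimension $md$, to $\mathbb R^{m-1}$ by

$$g\mapsto\big(\|c\|_{p_k}/\|c\|_{p_1}\big)_{k=2}^m.$$

By the central point theorem, one value is taken on every face of codimension $d$. Rescale the corresponding points so that $\|c\|_{p_1}=1$. They then have a common level, which satisfies (4).

**Lower bound.** The argument is a discrete analog of the Markov–Stieltjes separation of quadrature nodes (Karlin and Studden, 1966). Assume (4), and let $g^*$ be the lexicographically smallest point of $K$. By Lemma S2 with $\sigma_0=-1$,

$$\text{there are no }i_0<\dots<i_m\text{ with }g^*_{i_r}>0\text{ for all even }r.\tag{10}$$

Together with Lemma S1, this shows that every other $g\in K$ has indices $i_0<\dots<i_m$ with

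$$g_{i_r}>g^*_{i_r}\ge0\quad(r\text{ even}),\qquad g^*_{i_r}>g_{i_r}\ge0\quad(r\text{ odd}).\tag{11}$$

Such points $g$ exist, since by (4) each gap vanishes somewhere on $K$.

Let $S$ be the support of $g^*$ and put $M=\lceil m/2\rceil$. Let $n_1=\min S$, and let $n_{l+1}$ be the least element of $S$ that is at least $n_l+2$, as long as one exists. The disjoint pairs $\{n_l,n_l+1\}$ cover $S$.

There are at most $M$ pairs, since otherwise the first $m+1$ terms of $n_1,n_1+1,n_2,n_2+1,\dots$ would contradict (10). In (11), the $M$ indices $i_1,i_3,\dots$ lie in $S$ and differ by at least two. Hence there are exactly $M$ pairs, and $i_{2l-1}\in\{n_l,n_l+1\}$.

Put $n_0=0$. For $l=1,\dots,M$, the block $\{n_{l-1}+1,\dots,n_l\}$ contains $i_{2l-2}$. Thus every $g\ne g^*$ in $K$ has a positive entry in this block, and so does $g^*$, at $n_l$. By (4), each block has at least $d+1$ elements. Hence $N\ge n_M\ge M(d+1)$, which is the bound for odd $m$.

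For even $m$, the same argument applies to the block $\{n_M,\dots,N\}$, which contains $n_M$ and $i_m$. It gives $N\ge M(d+1)+d$, as required.

**Equality.** The two sides of (2) agree if $d=1$ or $m\le2$. In the remaining case, suppose that (4) holds with $N=md$. Rescale so that $a_m=1$. Then all profile entries on $K$ are at most $1$. We show by induction that

$$a_{m-l}\ge ld+\tfrac12\qquad(l=0,\dots,m-1).$$

This holds for $l=0$. Assume it for $l$, and use (4) to choose a profile with

$$c_{ld+1}=\dots=c_{(l+1)d+1}=y.$$

Then $a_{m-l}\le ld+Ny^{p_{m-l}}$, so $y^{p_{m-l}}\ge1/(2N)$. If $l<m-1$, the growth condition gives

$$y^{p_{m-l-1}}\ge e^{-1/(2N)}\ge1-\frac1{2N}.$$

Since $(l+1)d+1\le N$, it follows that

$$a_{m-l-1}\ge\big((l+1)d+1\big)\Big(1-\frac1{2N}\Big)\ge(l+1)d+\tfrac12.$$

This completes the induction. For $l=m-1$, however, $y=c_{N+1}=0$, which contradicts $y^{p_1}\ge1/(2N)$. ∎

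### S4. Proof of Theorem 2.2

Let $N=m+1$, and let $a$ be the level of any $P$-invariant kernel of overlap $N$. Such a kernel exists by Theorem 2.1.

**Construction.** By Lemma S1, for distinct points of $K$, all $N$ entries of $c-c'$ are non-zero and alternate in sign. The entries of $g-g'$ have the same signs. So $c_1$ is injective on the compact connected set $K$. Each gap vanishes somewhere on $K$ and $0\notin K$, so $K$ is an arc.

Orient it by decreasing $c_1$. Then the odd-indexed $c_i$ and $g_i$ strictly decrease, and the even-indexed ones strictly increase. Hence all even gaps vanish exactly at the start, and all odd gaps exactly at the end. The profiles form a rectifiable arc, since their coordinates are monotone. Parametrize it at constant speed by $\gamma:[0,1/2]\to\mathbb R^N$, and put $\gamma_i=0$ for $i>N$.

For $x\in[0,1/2]$, the distances from $x$ to the integers are, in increasing order,

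$$\delta_i(x)=\tfrac{i-1}2+x\quad(i\text{ odd}),\qquad\delta_i(x)=\tfrac i2-x\quad(i\text{ even}).$$

Define $B(\pm\delta_i(x))=\gamma_i(x)$. The pieces agree at each point $i/2$, because the $i$-th gap vanishes at the corresponding end of the arc. So $B$ is continuous, even, strictly decreasing on $[0,N/2]$, and zero beyond. By symmetry and periodicity, it has level $a$, overlap $N$, and constant speed. Rescale $B$ and $a$ so that $B(0)=1$.

**Uniqueness of the level.** We use the classical argument for canonical sign functions of a Chebyshev system. Put $y_i=B(i/2)$, so that $1=y_0>\dots>y_N=0$. Let $\sigma(t)=(-1)^{i-1}$ on $(y_i,y_{i-1})$. Equality of the power sums at $x=0$ and $x=1/2$ reads

$$\int_0^1\sigma(t)\,t^{p_k-1}\,dt=0\qquad(k=1,\dots,m).\tag{12}$$

Suppose that another level gives a different sequence $y'$, with sign function $\sigma'$. Let $l\ge1$ be the first index of disagreement, say with $y_l>y_l'$. Then $\sigma=\sigma'$ on $(y_l,1)$, and $\sigma$ changes sign only $m-l<m$ times in $(0,y_l)$.

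By Descartes' rule, some combination $h$ of the powers $t^{p_k-1}$ has the sign of $\sigma$ almost everywhere on $(0,y_l)$. Thus $(\sigma-\sigma')h\ge0$ almost everywhere on $(0,1)$, with strict inequality just below $y_l$. This contradicts (12). The numbers $y_i$ determine the level, so part 1 follows.

**Classification.** Let $b$ be bell-shaped and $P$-invariant with overlap $N$, scaled to have the level of $B$. For $x\in[0,1/2]$, its profile is $(b(\delta_i(x)))_i$. This equals $\gamma(\psi(x))$ for a continuous function $\psi:[0,1/2]\to[0,1/2]$.

Since $b(x)=\gamma_1(\psi(x))$ is non-increasing, $\psi$ is non-decreasing. The second gap vanishes at $x=0$ and the first at $x=1/2$, so $\psi$ fixes both endpoints. It therefore extends to a warp, which satisfies $\psi(\delta_i(x))=\delta_i(\psi(x))$. Hence $b=B\circ\psi$.

Conversely, for every warp, $B\circ\psi$ is bell-shaped and has channel vector $\mathbf B(\psi(x))$. This proves part 2. The length of this curve over $[x,x']$ is proportional to $\psi(x')-\psi(x)$. Its speed is therefore constant only if $\psi$ is the identity, which proves the uniqueness of $B$.

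**The $\cos^2$ kernel.** For $1\le k<N$, the function $\cos^{2k}(\pi x/N)$ is a trigonometric polynomial of degree $k$ in $2\pi x/N$. Its sum over $N$ consecutive integer shifts is therefore constant. For $N\ge3$, the squared speed of the $\cos^2$ kernel of width $N$ is

$$\frac{\pi^2}{N^2}\sum_{j=0}^{N-1}\sin^2\frac{2\pi(x-j)}N=\frac{\pi^2}{2N}.$$

Part 3 now follows from uniqueness. ∎

### S5. Proof of Theorem 2.4

The quantity $\nu$ is unchanged when the profile is rescaled.

Assume (4). The choice $I=\{1,\dots,d\}$ gives a profile that can be scaled so that $c_1=\dots=c_{d+1}=1$. For this profile, $a_1\ge a_2\ge d+1$, and hence $\nu\ge a_2\ge d+1$. The choice $I=\{N-d+1,\dots,N\}$ gives a profile with at most $N-d$ non-zero entries. The power mean inequality then gives $\nu\le N-d$.

Conversely, assume (5) and let $|I|\le d$. Choose indices $i\le d+1$ and $i'\ge N-d$ outside $I$. The profile whose only positive gap is the $i$-th has $\nu$-value $i$, and likewise for $i'$. By continuity, some point on the segment between these two gap vectors has the prescribed value $\nu$. Rescaling it gives a point of $K_I(a)$. ∎

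### S6. Proof of Theorem 2.5

The vector $T(z)$ is non-negative, depends continuously on $z$, has sum $1$, and commutes with integer shifts. Its centroid is $z$, because $\int_0^1\lfloor z_i+\tau\rfloor\,d\tau=z_i$. Its active indices satisfy $j_i\in\{\lfloor z_i\rfloor,\lceil z_i\rceil\}$. If $z$ has $k$ non-integer coordinates, there are at most $k+1$ active indices. In particular, $1/n\le\|T(z)\|_2^2\le1$.

The staircase satisfies

$$\omega(t+n)=\omega(t)+1,\qquad\sum_{q=0}^d\omega(t-q)=t.$$

For the second identity, all summands vanish at $t=0$, and exactly one has slope $1$ at each non-integer $t$, while the others have slope $0$. Moreover, $\omega(t-q)$ is non-integer for at most one $q\in\{0,\dots,d\}$. It follows that $\mathbf s$ has at most $n+d=2d+1$ active channels, and that

$$\frac1n\sum_{q=0}^dz_q=x-\frac{3d}2e_1.\tag{13}$$

The first coordinates of $z_q$ and $z_{q+1}$ differ by at least $3$. So the supports of the vectors $T(z_q)$ are disjoint, and they are exactly the clusters of $\mathbf s$. Therefore

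$$\|\mathbf s\|_2^2=\frac1{n^2}\sum_q\|T(z_q)\|_2^2\le\frac1n\le\|\mathbf t\|_2^2.$$

Also $\mathbf v\ne0$, since $\mathbf t$ has one cluster and $\mathbf s$ has $n\ge2$.

The strictly convex quadratic $\tau\mapsto\|\mathbf s+\tau\mathbf v\|_2^2-1/n$ is non-positive at $0$ and non-negative at $1$. Its larger root, given in (7), thus lies in $[0,1]$ and is continuous in $x$. Consequently, $\mathbf c(x)$ is non-negative and has the stated norms. The construction commutes with integer shifts, and all active indices are within a bounded distance of $x$. Hence $\mathbf c(x)$ is the channel vector of the kernel $b(x)=\mathbf c(x)_0$.

In case 1, the support of $\mathbf c(x)$ lies in that of $\mathbf s$. The overlap is therefore at most $2d+1$, and equality holds by Theorem 2.1. If $\tau<1$, the clusters of $\mathbf c(x)$ carry positive multiples of the vectors $T(z_q)$, and (13) recovers $x$.

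If $\tau=1$, then $\mathbf c(x)=T(z_0)$ has squared norm $1/n$, so it has $n$ active channels. All coordinates of $z_0$ are then non-integer. By the definition of $\omega$, we obtain $nx=n\lfloor z_0\rfloor+(z_0-\lfloor z_0\rfloor)$, which is the second decoding formula.

In case 2, the supports of $\mathbf s$ and $\mathbf t$ together have at most $(2d+1)+(d+1)$ elements. Both vectors have sum $1$ and, by (13), centroid $x-\frac{3d}2e_1$. The same holds for their convex combination $\mathbf c(x)$. ∎

## References

Acevedo, J., Blekherman, G., Debus, S., and Riener, C. (2023). The wonderful geometry of the Vandermonde map. arXiv:2303.09512.

Albus, J. S. (1975). A new approach to manipulator control: the cerebellar model articulation controller (CMAC). *J. Dyn. Syst. Meas. Control* 97, 220–227.

Arnold, V. I. (1986). Hyperbolic polynomials and Vandermonde mappings. *Funct. Anal. Appl.* 20, 125–127.

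Bao, Y., Kaye, J., and Peskin, C. S. (2016). A Gaussian-like immersed-boundary kernel with three continuous derivatives and improved translational invariance. *J. Comput. Phys.* 316, 139–144.

Davis, M. W. (1983). Groups generated by reflections and aspherical manifolds not covered by Euclidean space. *Ann. Math.* 117, 293–324.

Felsberg, M., and Granlund, G. (2006). "P-channels: robust multivariate M-estimation of large datasets," in *International Conference on Pattern Recognition* (Hong Kong: IEEE).

Felsberg, M., Öfjäll, K., and Lenz, R. (2015). Unbiased decoding of biologically motivated visual feature descriptors. *Front. Robot. AI* 2:20.

Forssén, P.-E. (2004). *Low and Medium Level Vision using Channel Representations.* Ph.D. thesis, Linköping University.

Freudenthal, H. (1942). Simplizialzerlegungen von beschränkter Flachheit. *Ann. Math.* 43, 580–582.

Givental, A. B. (1987). Moments of random variables and the equivariant Morse lemma. *Russ. Math. Surv.* 42, 275–276.

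Granlund, G. H. (2000). "An associative perception-action structure using a localized space variant information representation," in *Algebraic Frames for the Perception-Action Cycle* (Heidelberg: Springer).

Hurewicz, W., and Wallman, H. (1941). *Dimension Theory.* Princeton, NJ: Princeton University Press.

Karasev, R. N. (2012). A topological central point theorem. *Topol. Appl.* 159, 864–868. arXiv:1011.1802.

Karlin, S., and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics.* New York, NY: Interscience.

Kolmogorov, A. N. (1957). On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 953–956.

Kostov, V. P. (1989). On the geometric properties of Vandermonde's mapping and on the problem of moments. *Proc. R. Soc. Edinb. A* 112, 203–211.

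Peskin, C. S. (2002). The immersed boundary method. *Acta Numer.* 11, 479–517.

Pouget, A., Dayan, P., and Zemel, R. (2000). Information processing with population codes. *Nat. Rev. Neurosci.* 1, 125–132.

Roma, A. M., Peskin, C. S., and Berger, M. J. (1999). An adaptive version of the immersed boundary method. *J. Comput. Phys.* 153, 509–534.

Ursell, H. D. (1959). Inequalities between sums of powers. *Proc. Lond. Math. Soc.* 9, 432–450.
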